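# A Tight Doubly Logarithmic Bound for Dynamic Servers on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic servers problem, an online algorithm serves requests with servers that it may move, clone, and merge. It pays for movement and for every server it keeps. Charikar, Halperin, and Motwani gave an $O(\min\{\log n,\log\rho\})$-competitive algorithm, where $n$ is the number of requests and $\rho$ is their normalized diameter. They also gave a deterministic lower bound of $\Omega(\log\log\rho/\log\log\log\rho)$ on the line. We close this exponential gap on the line, in their model of uniform rent and deletion by merging. We give a deterministic $O(\log\log\min\{n,\rho\})$-competitive algorithm that needs to know neither parameter, and we prove a matching lower bound that also holds for randomized algorithms. The algorithm runs a binary search for the right spacing of servers in each region of the line, and removes unneeded servers at only a few scales at a time.

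## 1 Introduction

The *dynamic servers* problem of Charikar, Halperin, and Motwani [5] is a relative of the $k$-server problem in which the algorithm decides how many servers to keep. It pays for the distance they travel, and it pays one unit of rent per server per time step. A server can be removed only by moving it onto another one.

The main result of [5] is an $O(\min\{\log n,\log\rho\})$-competitive algorithm for any metric space. Here $n$ is the number of requests, and $\rho$ is the ratio of the largest to the smallest distance between requested points. The accompanying lower bound, $\Omega(\log\log\rho/\log\log\log\rho)$, is for deterministic algorithms on the line. The authors ask whether these bounds can be improved and whether randomization helps.

We answer both questions for the line. In this model the optimal competitive ratio on the line is
$$\Theta(\log\log\min\{n,\rho\}),$$
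for deterministic and randomized algorithms alike. Some restriction on the metric is necessary. A single batch of requests is an instance of the online Steiner tree problem, so the ratio is $\Omega(\log n)$ in general metrics [8] and $\Omega(\log n/\log\log n)$ already in the Euclidean plane [1].

Section 2 recalls the model. In Section 3, we divide time into phases separately for each point of the line and bound the offline cost from below by the number of phases. Section 4 presents the algorithm and proves the upper bound (Theorem 4.1). Section 5 proves the lower bound (Theorem 5.1). Section 6 extends the algorithm to weighted paths.

We do not know whether a doubly logarithmic ratio is possible on trees. Our results also say nothing about rents that vary with location or time.

**Motivation and Applications.** The problem grew out of the maintenance of kinematic structures [7], where the underlying graph is typically a path or a tree. It also models the trade-off between storage and delivery in video-on-demand [10]. The first application is the one that charges for deletions, and the path is its basic case.

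**Previous Work.** To our knowledge, the bounds of [5] were the best known for the line with deletion costs. Later work treats the variant in which deletion is free. For that variant on the line, Berman and Coulston [4] proved a deterministic lower bound of $\Omega(\sqrt{\log n})$. Kantor and Kutten [9] matched it, and gave a randomized lower bound of $\Omega(\sqrt[3]{\log n})$ on paths with $n$ nodes. Bar-Yehuda, Kantor, Kutten, and Rawitz [2] obtained a tight $\Theta(\log\rho)$ bound in general networks, using the reduction from Steiner trees mentioned above. Charging for deletions, which also raises the offline cost, therefore lowers the ratio on the line exponentially.

Several of our ingredients have earlier sources. Merging older servers into younger ones comes from Algorithm Counter in [5]. Keeping spare servers in dyadic intervals near recent requests appears in [9]. Our search for their spacing is the doubling and bisection of Bentley and Yao [3]. The scales at which we remove servers follow the index sequence of Fenwick's tree [6], and the removal rule resembles Riesz's rising sun lemma [11]. Our lower bound uses the evenly spaced batches of [5], with a different adversary.

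## 2 The Dynamic Servers Problem

Requests arrive in batches at times $t=1,2,\ldots$. The requests of a batch are served in order, each by bringing a server to the requested point. Moving a server costs the distance moved. Cloning a server in place and merging two servers at the same point are free, and there is no other way to change the number of servers. After each batch the algorithm may rearrange its servers, and it then pays one unit of rent for each. There is one server initially.

Let $\Delta$ and $\delta$ be the largest and smallest distances between distinct requested points, and let $\rho=\Delta/\delta$. If only one point is requested, set $\rho=1$. We write OPT for the optimal offline cost. Logarithms are to base 2.

Most of the work takes place in the following *bounded setting*.

- All requests lie in $(0,W)$, where $W$ is a known power of two, possibly less than 1. The position of the initial server counts as the first request.
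- Put $w_i=W/2^i$. A *cell of depth* $i\ge0$ is an interval $[jw_i,(j+1)w_i)\subseteq[0,W)$ with $j$ an integer.
- Distinct requested points are more than $w_L$ apart, for an integer $L\ge2$ that the algorithm does not know. Put $K=\lfloor\log L\rfloor+1$.
- OFF is the cost of an arbitrary offline schedule for the same input, starting from any configuration. By projection, we may assume that its servers stay in $[0,W]$.

We write $|X|$ for the measure of a set $X$. We ignore sets of measure zero, such as the requested points and the cell boundaries.

## 3 The Phase Formulation

We view the input as a sequence of *events*, each a request or a *tick*. Tick $t$ marks the end of batch $t$ and is followed by the rent payment. Its *depth* $d(t)$ is the least $i\ge0$ such that $t$ is a multiple of $w_i$, and its *size* is $w_{d(t)}$.

Fix a point $x$. A run of consecutive events is *quiet* for $x$ if any two of its requests on opposite sides of $x$ are farther apart than the size of each of its ticks. Divide the events greedily into maximal quiet runs, called the *phases* of $x$. An event that would destroy quietness begins the next phase. All points between two consecutive requested positions have the same phases, and an online algorithm can maintain them. Let $N(x)$ be the number of phases of $x$, and let $N=\int_0^W N(x)\,dx$.

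**LEMMA 3.1.** $N\le 12\,\mathrm{OFF}+3W$.

*Proof.* Let $a$ and $b$ be the nearest offline servers to the left and right of $x$, or $0$ and $W$ if there are none. Charge $x$ as follows:

- $1$ whenever an offline server passes over it;
- $\varepsilon/(b-a)$ whenever $a$ or $b$ moves an infinitesimal distance $\varepsilon$;
- $1/(b-a)$ at every rent payment.

Integrated over $x$, the charges total at most three times the offline movement plus twice the offline rent, and hence at most $3\,\mathrm{OFF}$.

The union of two consecutive phases is not quiet. Thus four consecutive phases contain two distinct ticks, the smaller of size $s$ say, and two requests $p<x<q$ with $q-p\le s$. Both ticks are multiples of $s$, so at least $s$ rent payments fall within the four phases.

We claim that $x$ is charged at least 1 during these phases. This is clear if a server passes over $x$. Otherwise $a$ and $b$ vary continuously; let $V$ be their total movement. At some moment $a\ge p$, and at some moment $b\le q$, so $b-a\le s+V$ throughout. The charge is then at least $(V+s)/(s+V)=1$. Hence $\int\lfloor N(x)/4\rfloor\,dx\le3\,\mathrm{OFF}$. $\square$

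A request is *fresh* for $x$ if it belongs to the current phase of $x$, and *stale* otherwise. The point $x$ is *$i$-dirty* if it lies between two fresh requests at distance at most $w_i$ from each other. Otherwise it is *$i$-clean*. By quietness,
$$\text{if the current phase of $x$ contains a tick of depth $d$, then $x$ is $i$-clean for all } i\ge d. \tag{1}$$

For $i\ge1$, let $i'$ be obtained from $i$ by clearing its lowest nonzero binary digit. At a tick of depth $d$, the *active* depths are $d,d',d'',\ldots,0$. An active depth $i\ge1$ satisfies
$$i\le d<2i-i'. \tag{2}$$

**LEMMA 3.2.** *For every integer $d^*$, at most $K$ depths $i\in\{1,\ldots,L\}$ satisfy $i'<d^*<2i-i'$.*

*Proof.* The condition says that $|i-d^*|<i-i'$. Distinct integers with $i-i'=2^k$ are at least $2^{k+1}$ apart, so at most one qualifies for each $k\le\log L$. $\square$

## 4 The Online Problem

If requests are evenly spaced, a good offline strategy keeps servers at spacing $s$ for about $s$ time steps. An online algorithm can search for $s$. A request between two of its servers suggests that its spacing is too coarse, and the passage of time suggests that it is too fine. A binary search over $L$ scales takes $O(K)$ steps.

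The difficulty lies in getting rid of servers. Thinning them out one scale at a time can cost a factor of $L$, while removing them eagerly can destroy the progress of the search. We therefore remove servers only at active depths, and only where clean points can pay for the lost progress.

### 4.1 Algorithm Comb

We describe the algorithm in the bounded setting. It has two kinds of servers, *anchors* and *teeth*.

An anchor sits at a requested point and is identified with the latest request there. It is thus fresh or stale for a point $x$, and older or younger than another anchor. Anchors are created only by requests and keep their positions until deleted. In particular, *no stale anchor appears during a phase of $x$*.

The anchors divide $(0,W)$ into open intervals called *gaps*: two *outer* gaps and some *bounded* gaps. Each gap carries the following data:

- a point called its *pivot*;
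- two search bounds $\alpha$ and $\beta$;
- possibly a *comb* of some depth $m$, which is a tooth at every multiple of $w_m$ in the gap.

The outer gaps have pivots $0$ and $W$, bounds $\alpha=\infty$ and $\beta=0$, and no comb.

**Requests.** A request at an anchor only renews that anchor. Suppose that a request $p$ lands in a gap $(a,b)$ with pivot $c$. Then $p$ becomes an anchor. The *new gap* is $(a,p)$ if $p\le c$, and $(p,b)$ otherwise. The other part continues as the old gap and keeps its data.

The new gap inherits $\alpha$, $\beta$, and the comb, and its pivot is its own midpoint. Let $\lambda$ be the largest $i$ such that the length of the new gap is at most $w_i$.

If there is a comb of depth $m>\lambda$, the request is *cheap*, and we serve it with a clone of the nearest server. Otherwise it is a *probe*, and we update the data of the new gap:

- Set $\beta:=\max\{\beta,\lambda\}$.
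- If now $\beta\ge\alpha$, *restart*: set $\alpha:=\infty$ and $\beta:=\lambda$.
- Set $m:=2\beta+1$ if $\alpha=\infty$, and $m:=\lceil(\alpha+\beta)/2\rceil$ otherwise.

A clone of the anchor at the other end of the new gap then walks to $p$. It absorbs the old teeth on its way and lays a comb of depth $m$.

**Sweeps.** Let $a<b$ be anchors. To *sweep $[a,b]$ rightward*, the server at $a$ walks to $b$, absorbing every server on its way, and merges with $b$. The gap to the left of $a$ now extends to $b$ and keeps its data. If that gap has a comb, the walking server lays the missing teeth. The cost is $b-a$. Leftward sweeps are symmetric.

**Trimming.** Let $Q$ be a cell of depth $i$ with anchors $a_1<\cdots<a_k$, where $k\ge2$. Here clean and dirty mean $i$-clean and $i$-dirty. Let $z$ be the position of the latest request in $Q$, and let $z^*$ be the point of $[a_1,a_k]$ nearest to $z$.

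Choose $\xi\in[a_1,z^*]$ to maximize the measure of the clean points of $[a_1,\xi]$ minus the measure of its dirty points. Let $a_j$ be the last anchor with $a_j\le\xi$. If $j>1$, sweep $[a_1,a_j]$ rightward. Symmetrically, choose $\xi'\in[z^*,a_k]$ and sweep leftward from $a_k$.

We call $[\xi,\xi']$ the *core* of $Q$. A cell with fewer than two anchors has an empty core. The following facts and their mirror images hold.

- **(T1)** For every $y\in[a_1,\xi]$, at least half of $[y,\xi]$ is clean.
- **(T2)** At least half of the core is dirty.
- **(T3)** If $x\in(a_1,\xi)$ is clean, then no request in $Q$ to the left of $x$ is fresh for $x$.

The first two follow from maximality. For the third, note that $z>x$, and that $z$ is fresh for $x$ if any request in $Q$ is.

**Ticks.** At a tick of depth $d$, we update the phases and then perform three steps.

1. Remove every comb of depth $m>d$, by walking a clone across its gap. Set $\alpha:=m-1$ in that gap.
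2. For each active depth in increasing order, trim all cells of that depth.
3. Sweep every bounded gap of length at most $w_d/2$ from its older end to its younger end.

**LEMMA 4.1.** *In every trimming, $z^*$ is an anchor. At a tick of depth $d$, Step 2 leaves at most one anchor in each cell of depth $d$, and no two gaps swept in Step 3 are adjacent. After the tick, every bounded gap is longer than $w_d/2$.*

*Proof.* If $z$ is still an anchor, then $z^*=z$. Otherwise it suffices to show that $Q$ has no anchor on one side of $z$. Consider the sweep that deleted $z$; the cell $Q$ has gained no anchor since.

If the sweep belonged to the trimming of a cell $Q'$, then the latest request in $Q'$ was not at $z$, so it lay outside $Q$. Thus $Q\subset Q'$, and the sweep deleted all anchors of $Q'$ on one side of $z$. If the sweep belonged to Step 3, then a neighboring anchor was younger than $z$, and so lay outside $Q$. This proves the first claim.

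By (1), every point is $d$-clean at the tick. Hence $\xi=\xi'=z^*$ in each trimming of depth $d$, and only $z^*$ survives. Three anchors in distinct cells of depth $d$ span more than $w_d$. So no two short gaps are adjacent, and each is absorbed by a long gap or an outer gap. $\square$

### 4.2 The Competitive Ratio

Let $S$ be the total length of all sweeps. Let $P$ be the total length of the new gaps of all probes. Let $A$ be the rent paid for anchors. Lemmas 4.2, 4.4, and 4.5, proved below, give
$$S=O(KN),\qquad P=O(S+KN),\qquad A\le4\,\mathrm{OFF}+4W+8S. \tag{3}$$
We first derive the main result from these bounds.

**THEOREM 4.1.** *On the real line, with uniform rent and deletion by merging, there is a deterministic online algorithm whose cost is*
$$O\big(\log\log(\min\{n,\rho\}+4)\big)\cdot\mathrm{OPT}.$$
*It needs no advance knowledge of $n$ or $\rho$.*

*Proof.* We begin with Algorithm Comb in the bounded setting. Probes and sweeps cost $P+S$. A point acquires a comb only through a probe or a sweep, so the removals in Step 1 cost at most $P+S$.

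A gap of length $g$ has at most $1+g/w_m$ teeth, and a comb of depth $m$ survives fewer than $w_{m-1}=2w_m$ rent payments. The terms equal to 1 contribute at most $A$. The teeth therefore pay rent at most $A+2(P+S)$.

For cheap requests, give each gap with a comb the potential $(g-w_m/2)^+$. Probes and sweeps raise the total potential by at most $P+S$, and nothing else raises it. A cheap request splits a gap into parts of lengths $u$ and $v$, with $u+v>w_m$. It costs at most $\min\{u,v,w_m/2\}$, and the potential falls by exactly this amount. Cheap requests thus cost at most $P+S$.

The total is at most $5(P+S)+2A$. By (3) and Lemma 3.1, Algorithm Comb pays
$$O(K)\cdot(\mathrm{OFF}+W). \tag{4}$$

Now consider an arbitrary input. Move the initial server to the first request, and take that point as the origin. Keep a single server until another point is requested. This costs at most $2\,\mathrm{OPT}$.

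For $e\in\mathbb Z$, *stage $e$* consists of the events during which the largest distance of any request so far from the origin lies in $[2^{e-1},2^e)$. In stage $e$ we run a new copy of Algorithm Comb on the interval $(-2^e,2^e)$, suitably translated, starting from the origin. Here $W=2^{e+1}\le4\Delta$. When the stage ends, we merge all servers at the origin, at cost at most $W$.

Suppose that the $j$th request lies within $W/j^2$ of a point already passed to the current copy, counting the origin. We then pass that point instead, and serve the true request by the round trip of a clone. These trips cost $O(W)$ per stage.

Distinct points passed to one copy are at least $\delta$ apart and more than $W/n^2$ apart. We may therefore take $L=O(\log(\min\{n,\rho\}+1))$. The optimal schedule can serve the modified stage, including its initial request at the origin, for an extra $O(W)$. Finally, the values of $W$ sum to at most $8\Delta\le8\,\mathrm{OPT}$. Summing (4) over the stages proves the theorem. $\square$

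### 4.3 The Cost of Sweeps

**LEMMA 4.2.** $S=O(KN)$.

*Proof.* We let each sweep charge a set of points, assign a rank to each charge, and count the charges by rank. Throughout, $g$ is the length of the gap containing the charged point just before the sweep. We describe rightward trimming sweeps; leftward ones are symmetric.

*Charges.* A sweep of length $\ell$ charges a set of measure at least $\ell/22$, as follows.

(i) Suppose that it sweeps a gap $(a,b)$ in Step 3 of a tick of depth $d$. By Lemma 4.1, there is exactly one multiple $\gamma$ of $w_d$ in $(a,b]$. Charge the points of the gap at distance at least $g/8$ from each of $a$, $b$, and $\gamma$. They have measure at least $\ell/2$.

(ii) Suppose that it sweeps $[a_1,a_j]$ in a trimming, and that $u=\xi-a_j$ is at most $\ell/8$. Charge the clean points of $[a_1,a_j]$ at distance at least $g/8$ from both ends of their gaps. By (T1), they have measure at least $\ell-9\ell/16-\ell/4=3\ell/16$.

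(iii) Suppose instead that $u>\ell/8$. Charge the clean points of $(a_j,\xi)$ at distance at least $g/8$ from $a_{j+1}$. By (T1), they have measure at least $u/2-u/8>3\ell/64$.

Whenever $x$ is charged, the following holds.

> $(*)$ The sweep deletes an anchor $a$ that is stale for $x$ and satisfies $|a-x|\le9g$. Moreover, $a$ lies in a cell of length at least $g$ in which at most one anchor on that side of $x$ survives.

In case (i), take the older end of the gap and its cell of depth $d$; this end is stale by (1). In case (ii), take the left end of the gap of $x$, and in case (iii) take $a_1$. In these two cases the cell is the one being trimmed, and staleness follows from (T3).

As a consequence we obtain:

> $(**)$ For each $r>0$, the point $x$ receives $O(1)$ charges with $r\le g\le8r$ in any one phase.

Indeed, let $Z$ be the cell of length in $(r/2,r]$ that contains the anchor $a$ of $(*)$. Since $|a-x|\le72r$, there are $O(1)$ possibilities for $Z$ and for the side of $x$ on which $a$ lies. The first use of a possibility leaves at most one stale anchor there, so each is used at most twice.

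*Ranks.* Let $Q_i$ be the cell of depth $i$ containing $x$. At a tick, say that $x$ is *covered* at an active depth $i$ if it is $i$-dirty or lies in the core of $Q_i$. The *rank* of a charge is the least active depth at which $x$ is not covered.

For a charge from a trimming, the rank is at most the depth of the trimmed cell. For a charge from Step 3, it is at most the depth of the tick, by (1) and (T2). Thus the rank $i$ exists and is less than $L$, and the anchor in $(*)$ is within $w_i$ of $x$. We make two claims about a single phase of $x$.

*Claim A. The point $x$ receives $O(1)$ charges of each rank $i$.*

There are three kinds of such charges.

First, the sweep may belong to the trimming of $Q_i$. It then deletes a stale anchor of $Q_i$ on one side of $x$ and leaves at most one there. This happens at most twice per side.

Second, the sweep may come later in the tick, while both ends of the gap of $x$ lie in $Q_i$. The point $x$ is outside the core of $Q_i$, say to its left. After $Q_i$ was trimmed, exactly one of its anchors remained to the left of $x$. This anchor $a$ is the left end of the gap, and it is stale by (T3). Since no stale anchors appear, $a$ is the same for all such charges on this side.

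We have $g/8\le x-a\le g$. In cases (i) and (ii) this holds by construction. In case (iii) the sweep needs two anchors of $Q_i$ on one side of $x$. It therefore takes place to the right of $x$, and $a$ is the end from which the charged points keep their distance. Now apply $(**)$ with $r=x-a$.

Third, the gap may have an end outside $Q_i$. The sweep then belongs to Step 3, and $\gamma$ is one of the two endpoints of $Q_i$. Apply $(**)$ with $r=|x-\gamma|$. This proves Claim A.

*Claim B. After a tick of depth $d^*$ in the phase, $x$ receives at most four further charges of rank at least $d^*$.*

Each such charge deletes a stale anchor within $w_{d^*}$ of $x$. By Lemma 4.1, at most four anchors lie that close after the tick.

*Counting.* For $1\le i\le L$, cut the event sequence before every tick of depth at most $i'$, and call the pieces *$i$-periods*. For an $i$-period $J$, define two sets:

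- $X(i,J)$ consists of the points that receive a charge of rank $i$ during $J$.
- $Y(i,J)$ consists of the points that are $i'$-dirty at some tick of $J$ at which $i$ is active.

Let $U$ be the union of the cores of depth $i'$ at these ticks. A point charged with rank $i$ is covered at depth $i'$, so $X\subseteq U\cup Y$. Some subfamily of the cores covers $U$ with overlap at most two, so (T2) gives $|U|\le4|U\cap Y|$. Hence $|X(i,J)|\le4|Y(i,J)|$.

Suppose that $y$ belongs to $Y(i,J)$ because of a tick $t$. Let $d^*$ be the least depth of a tick in the phase of $y$ containing $t$. By (1) and (2),
$$i'<d^*\le d(t)<2i-i'.$$
By Lemma 3.2, this phase accounts for at most $K$ values of $i$. For each of them it lies within a single $i$-period, because $i'<d^*$. Therefore
$$\sum_{i,J}|X(i,J)|\le4\sum_{i,J}|Y(i,J)|\le4KN. \tag{5}$$

Call a charge to $x$ of rank $i\ge1$ *final* if no later phase of $x$ has a charge of rank $i$ in the same $i$-period. By Claim A and (5), the final charges have total measure $O(KN)$. By Claim A, the charges of rank 0 have total measure $O(N)$.

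Consider the remaining charges in one phase of $x$. If one of them has rank $i$ and occurs at tick $t$, then no tick of depth at most $i'$ occurs from $t$ to the end of the phase. Among the ticks of these charges, let $t^*$ have the least depth, $d^*$.

By Claim B, at most four of the charges have both $t>t^*$ and $i\ge d^*$. All the others satisfy $i'<d^*\le d(t)<2i-i'$. By Lemma 3.2 they have at most $K$ different ranks, so by Claim A there are $O(K)$ of them.

Thus all charges together have measure $O(KN)$, and so $S=O(KN)$. $\square$

### 4.4 The Cost of Probes

A sweep erases the search bounds of the gaps it crosses. We first bound how often this matters.

A point $x$ swept rightward in a trimming is *revived* if, before the next sweep over $x$, a request lands in its gap to its left. Revival after a leftward sweep is symmetric. Let $R$ be the sum, over all trimming sweeps, of the measure of the revived points.

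**LEMMA 4.3.** $R\le12N$.

*Proof.* Consider a rightward sweep of $[a_1,a_j]$. If $x$ is revived and $x<x'<a_j$, then so is $x'$. Indeed, the two points share a gap until a request lands between them, and such a request revives $x'$.

The revived set is therefore an interval $(y,a_j)$. If it is nonempty, we say that the clean points of $(y,\xi)$ *pay* for the sweep. By (T1), they have measure at least $(a_j-y)/2$. It suffices to show that a point $x$ pays for at most three rightward sweeps performed in any one of its phases. The same bound then holds for leftward sweeps.

Suppose that $x$ pays for two sweeps that both pass over it. Between them, a request $q$ lands in the gap of $x$ to its left. At the second sweep, the left end of the gap of $x$ is either fresh or to the left of $q$. Either way the trimmed cell contains a fresh request to the left of $x$, contradicting (T3).

Suppose next that $x$ pays for three sweeps $T_1,T_2,T_3$, in this order, that do not pass over it. Sweep $T_h$ stops at the anchor $b_h$ that is then the left end of the gap of $x$. Let $s$ be the anchor preceding $b_3$ just before $T_3$.

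By (T3), no request lands in $[s,x)$ from the start of the phase until $T_3$. Hence $s$ and $b_3$ are present throughout this time, $b_3\le b_2\le b_1$, and the intervals swept by $T_1$ and $T_2$ lie in $(s,x)$. Their points can thus be revived only after $T_3$. Since both revived sets are nonempty, no sweep up to and including $T_3$ passes over either interval again.

The sweep $T_2$ crosses the gap to the left of $b_2$, so $b_2\ne b_1$. After $T_2$, the two intervals therefore lie in the two gaps adjacent to $b_2$. If $b_2$ is deleted before $T_3$, one of these gaps is swept. Otherwise $b_3=b_2$, and $T_3$ sweeps the left one. Both cases are contradictions. $\square$

**LEMMA 4.4.** $P=O(S+KN)$.

*Proof.* Let each probe charge the half of its new gap that is adjacent to the request. For a point $x$, cut time into *stretches* at the boundaries of its phases and at the sweeps over it. Integrated over $x$, the number of stretches is at most $N+S$. A stretch is *two-sided* if, during it, requests land in the gap of $x$ on both sides of $x$.

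Suppose that $x$ is charged by a probe $p>x$. The new pivot lies to the left of $x$. So the next request of the stretch whose new gap contains $x$, if there is one, lies to the left of $x$. The case $p<x$ is symmetric. Thus a stretch that is not two-sided has at most one charge.

Say that $x$ is *caught* once requests of its current phase have landed in its gap on both sides. For the rest of the phase, each end of its gap is either fresh or farther from $x$ than a fresh request on that side. By quietness,
$$\text{the gap of a caught point is longer than the size of every tick in its phase.} \tag{6}$$
In any stretch, $x$ is caught by the time of its second charge.

Follow the data of the gap of $x$ through a stretch. The bounds $\alpha$ and $\beta$ change only in Step 1 and at probes whose new gap contains $x$. After each probe, $\beta<m\le\alpha$ and $\beta<L$. By the time the next probe tests for a restart, either $\alpha$ has fallen to $m-1$ or $\beta$ has risen to at least $m$.

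While $\alpha=\infty$, the number $\beta+1$ therefore at least doubles from one probe to the next. When $\alpha$ becomes finite, $\alpha-\beta<L$. From then on, $\alpha-\beta$ at least halves from one probe to the next. So at most $2K$ consecutive probes can pass without a restart.

At most one restart in the stretch occurs while $x$ is caught. Suppose there were two consecutive ones. At the second we have $\beta\ge\alpha$. The value $\beta$ comes from a probe, at or after the first restart, whose new gap contains $x$ and has length at most $w_\beta$. The value $\alpha$ comes from a tick after the first restart, of size at least $w_\alpha\ge w_\beta$. This contradicts (6). A two-sided stretch therefore has at most $4K+2$ charges.

After the first two-sided stretch of a phase, $x$ is caught. Every later stretch of that phase begins with a sweep over $x$, which by (6) belongs to a trimming. If the stretch is two-sided, then $x$ is revived. Integrated over $x$, the number of two-sided stretches is thus at most $N+R$. We conclude that
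$$P/2\le(N+S)+(4K+2)(N+R),$$
and Lemma 4.3 completes the proof. $\square$

### 4.5 The Rent of Anchors

**LEMMA 4.5.** $A\le4\,\mathrm{OFF}+4W+8S$.

*Proof.* Let $\tau_i(t)$ be the number of steps from $t$ to the first tick at or after $t$ of depth at most $i$. Then $\tau_i(t)<w_i$. For $g>0$, define
$$\theta_t(g)=\max_{i\ge0}\big\{\tau_i(t)-(w_i-4g)^+\big\}.$$
This function is nondecreasing and 4-Lipschitz in $g$, and $0\le\theta_t(g)\le4g$.

If a bounded gap of length $g$ is present after tick $t$, then
$$\theta_{t+1}(g)\le\theta_t(g)-1. \tag{7}$$
To see this, let $d=d(t)$. By Lemma 4.1, $d\ge1$ and $4g>w_{d-1}$. Each term with $i<d$ decreases by 1. Each term with $i\ge d$ is at most the term with $i=d-1$, from which nothing is subtracted.

We color points *red*. Initially all points are red. A point becomes red when it is swept or when an offline server passes over it. At each rent payment, we erase the color of every bounded gap that contains no offline server.

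The outer gaps are always entirely red. Moreover, every offline server in a gap is joined to an end of that gap by a red interval. This property is preserved by offline moves, sweeps, splits, and erasures.

Give an outer gap $G$ the potential $4|G|$. When the next rent payment is the one at time $t$, give a bounded gap $G$ the potential
$$\min\{\,4|G|,\ \theta_t(|G|)+4\,\mathrm{red}(G)\,\},$$
where $\mathrm{red}(G)$ is the measure of its red points. The total potential starts at $4W$ and is never negative. Offline moves raise it by at most four times their length, and sweeps by at most eight times their length.

A request does not raise the potential. Let the offline schedule move first, so that it has a server at the request. Then one of the two parts of the gap is entirely red, say $G_1$, and it needs potential at most $4|G_1|$. The other part needs at most the old potential minus $4|G_1|$, because $\theta_t$ is nondecreasing.

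At a rent payment, (7) shows that no gap gains potential, and that each bounded gap without an offline server loses at least 1. The number of anchors is one more than the number of bounded gaps. It is therefore at most twice the number of offline servers plus the loss in potential. Summing over time proves the lemma. $\square$

## 5 Lower Bound for Online Algorithms

We now show that the binary search cannot be avoided. The adversary hides a spacing and reveals it one bit at a time.

**THEOREM 5.1.** *Let $k\ge1$ and $D=2^{2^{k+1}}$. There is a distribution on sequences of at most $2D$ requests in $\{0,1,\ldots,D\}$ such that $\mathrm{OPT}\le6D$ always, while every online algorithm has expected cost at least $kD/16$. Consequently, with uniform rent and deletion by merging, every randomized algorithm on the line has competitive ratio $\Omega(\log\log\mu)$ on inputs with $n,\rho\le\mu$, even against an oblivious adversary.*

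*Proof.* The initial server is at 0. The adversary keeps two integers, initially $l=2^k$ and $h=2^{k+1}$. In each of $k$ steps, it sets $m=(l+h)/2$ and flips a fair coin.

- On heads, it issues one batch that requests every multiple of $2^m$ in $[0,D]$, and sets $h:=m$.
- On tails, it issues $2^m$ batches, each with a single request at 0, and sets $l:=m$.

At the end, $h=l+1$ and every request is a multiple of $2^h$. The values of $m$ at heads decrease, and those at tails increase. So there are at most $2D$ requests and at most $2^{l+1}+k\le2^{h+1}$ batches.

An offline schedule places a server at every multiple of $2^h$ at the start and returns them all to 0 at the end. It pays $2D$ for movement and at most $(D/2^h+1)2^{h+1}\le4D$ in rent.

Now fix a deterministic online algorithm and one step, and put $s=2^m$. Call the multiples of $s$ in $[0,D]$ *sites*. A site is *occupied* if some server is at distance less than $s/4$ from it when the step begins. The open intervals of radius $s/2$ around the sites are disjoint, and there are more than $D/s$ of them.

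If at least half of the sites are unoccupied, then heads forces movement of at least $s/4$ in the interval of each unoccupied site. Otherwise, consider tails. The interval of each occupied site either contains a server at all $s$ rent payments or sees movement of at least $s/4$.

In either case one outcome of the coin costs at least $D/8$. The expected cost is thus at least $D/16$ per step and $kD/16$ in total. Averaging over the random choices of a randomized algorithm gives the same bound.

The ratio is at least $k/96$, where $k=\log\log D-1$. Taking the largest $k$ with $2D\le\mu$ proves the last statement. $\square$

Since the offline schedule ends where it began, the construction can be repeated independently. The bound $\Omega(\log\log\rho)$ therefore also holds if competitiveness allows an additive constant that depends on the metric space.

## 6 Weighted Paths

Algorithm Comb places teeth at arbitrary real points. On a path with weighted edges, servers may stand only at vertices. This changes the cost by at most a constant factor.

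**COROLLARY 6.1.** *Theorem 4.1 holds on every closed subset of the line, and in particular on every finite weighted path.*

*Proof.* Anchors sit at requested points, which belong to the space. Replace each tooth by servers at the nearest points of the space to its left and right. Both lie in the closure of the tooth's gap. Probes, sweeps, and comb removals cross whole gaps, so they can lay and absorb these servers at no extra cost. The nearest server to a cheap request is no farther away than before, and the rent at most doubles. $\square$
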